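# Work-optimal Stochastic Algorithms for High-rate Streaming Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much work is needed to estimate principal components from i.i.d. samples that arrive faster than they can be processed. Let $d$ be the dimension, $\rho\le d$ the ratio of the squared norm bound to the $k$-th eigenvalue, $\Delta$ the relative eigengap, and $\epsilon$ the target squared sine error. About $T^*=\rho/(\Delta^2\epsilon)$ samples are needed, and the methods known to attain this bound read all $d$ entries of each. We prove that, up to logarithmic factors and for every $k\le\rho/8$, the number of entries that must be read is
$$W^*=\frac{d\rho}{\epsilon}+\frac{d\rho}{(\Delta^2\epsilon)^{1/3}}+\frac{\rho^2}{\Delta^2\epsilon},$$
and that $T^*$ and $W^*$ can be attained together. For $k=1$, $W^*$ is also the optimal running time, and it is attained by a one-pass distributed algorithm with $O(d)$ memory. Consequently, if a stream is $\alpha$ times too fast for Krasulina's method, then on the order of $\lceil\alpha(\rho/d+\Delta^2)\rceil$ processors, rather than $\alpha$, are necessary and sufficient to retain the optimal rate.

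## 1 Introduction

Principal component analysis (PCA) is a standard first step in reducing the dimension of data, and in many systems the data form a stream. The statistical cost of streaming PCA is well understood, since simple stochastic iterations attain the minimax rate in one pass. Its computational cost is less well understood, and that cost decides the accuracy once samples arrive faster than they can be processed.

Raja and Bajwa (2020) formalized this *high-rate* setting. If the stream is $\alpha$ times too fast for one processor, then dropping samples multiplies the error by $\alpha$. They showed that about $\alpha$ cooperating processors restore the optimal rate. The underlying question remains: how much processing does the optimal rate require when any algorithm is allowed? We answer it under the same assumptions on the data.

### 1.1 The Cost of PCA from Streaming Data

Krasulina's (1969) method estimates the top eigenvector of the covariance matrix by
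$$v_t=v_{t-1}+\gamma_t\Big((x_t^\top v_{t-1})\,x_t-\frac{(x_t^\top v_{t-1})^2}{\|v_{t-1}\|^2}\,v_{t-1}\Big).$$
This update, like Oja's rule, costs $\Theta(d)$ operations per sample. Define
$$T^*(\epsilon):=\frac{\rho}{\Delta^2\epsilon},\qquad W^*(\epsilon):=\frac{d\rho}{\epsilon}+\frac{d\rho}{(\Delta^2\epsilon)^{1/3}}+\frac{\rho^2}{\Delta^2\epsilon}.\tag{1}$$
Oja's rule needs about $T^*$ samples, which is optimal (Jain et al., 2016; Allen-Zhu and Li, 2017). The resulting time $dT^*$ is, to our knowledge, the best previous bound for this problem. It is linear in the size of the input, but an algorithm need not read all of its input.

### 1.2 Our Contributions

1. We give a one-pass algorithm, DS-Power, that estimates the top eigenvector from $\tilde O(T^*)$ samples in $\tilde O(W^*)$ time. It uses $O(d)$ memory and $\tilde O(\Delta^{-1/2})$ network-wide sums (Theorem 1).

2. Raja and Bajwa left high-rate $k$-PCA open. We give a second algorithm, ML-Ritz, that estimates the top $k$-dimensional subspace in spectral norm from $\tilde O(W^*)$ entries of $\tilde O(T^*)$ samples (Theorem 2). There is no additional dependence on $k$ or $\lambda_1/\lambda_k$. This result bounds the entries read, and we do not claim optimal time or memory for it.

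3. We prove that every adaptive algorithm must read $\Omega(W^*)$ entries, however many samples it has (Theorem 3). All three terms in (1), including the cube root, are therefore necessary.

4. We deduce the number of processors that a high-rate stream requires, up to an absolute constant (Corollary 1).

### 1.3 Related Work

**Stochastic approximation for PCA.** Near-optimal sample bounds are known for $k=1$ (Jain et al., 2016; Garber et al., 2016), for general $k$ (Allen-Zhu and Li, 2017; Huang et al., 2021), and without an eigengap (Gu et al., 2026). Momentum in noisy power iterations is analyzed by De Sa et al. (2018) and Aguié et al. (2026). These works do not reduce the cost of a sample below $d$.

**PCA from partial observations.** Gonen et al. (2016) let the learner choose a few coordinates of each sample. In their bounds, the total number of entries read is at least $d$ times the full-information sample size. Saad-Falcon et al. (2025) study adaptive linear measurements. Haas et al. (2026) refine an approximate eigenspace using subsampled coordinates, an idea that ML-Ritz also uses. We know of no earlier matching bounds on the number of entries in terms of $d,\rho,\Delta,\epsilon$.

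**Sampling methods for stored matrices.** Entry sampling is a standard way to speed up computations on a fixed matrix (Frieze et al., 2004; Gupta and Sidford, 2018; Bakshi and Tang, 2024; see Chakrabarti et al., 2026, for lower bounds). These methods scan the matrix first or assume access to samples weighted by magnitude. In a stream, that scan is the cost $dT^*$ we want to avoid, and the middle term of (1) comes from having to search for large entries.

**Borrowed tools.** Our inner-product estimator is that of Clarkson et al. (2012). Choosing sampling rates from estimated coordinate variances appears in regression in Kukliansky and Shamir (2015). The extrapolation step is Nesterov's (1983), and injecting noise to leave an unstable point follows Ge et al. (2015). The correction in ML-Ritz is a matrix version of second-order bias correction for quadratic functionals (Bickel and Ritov, 1988).

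### 1.4 Notational Convention and Paper Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for coordinate vectors, $Q^\perp=I-Q$ for an orthogonal projector $Q$, and $\operatorname{sym}(A)=(A+A^\top)/2$. The letters $C,c$ and the notation $O(\cdot)$ denote absolute constants, while $\tilde O$ also hides powers of $\log(d/\Delta\epsilon)$. For matrices, $O(\cdot)$ refers to the spectral norm. Symbols introduced inside a proof are local to it.

Section 2 describes the model and Section 3 the algorithms. Section 4 states the results and Section 5 proves them. Supporting lemmas are proved in the appendices.

## 2 Problem Formulation and System Model

### 2.1 Data Model

The samples are i.i.d. copies of $x\in\mathbb R^d$. The covariance $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The class $\mathcal P_k(d,\rho,\Delta)$ consists of the distributions that satisfy two assumptions.

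**[A1]** *(Zero mean, bounded norm)* $\mathbb Ex=0$ and $\|x\|^2\le\rho$ almost surely.

**[A2]** *(Spectral gap)* $\lambda_k\ge1$ and $\lambda_{k+1}\le(1-\Delta)\lambda_k$.

The condition $\lambda_k\ge 1$ only fixes the scale. If $\|x\|\le r$ and $\lambda$ is a known lower bound on $\lambda_k$, then $\rho=r^2/\lambda$. Thus $\rho$ acts as an effective rank, and $k\le\rho$ always holds. The theorems assume $32\le\rho\le d$, $0<\Delta\le1/8$ and $0<\epsilon\le1/2$. Algorithms know these parameters and nothing else about the distribution.

### 2.2 System Model

Samples arrive at rate $R_s$. A splitter places each one in the input buffer of one of $N$ processors or discards it. The network computes $R_c$ sums of $d$-vectors per second.

Each processor performs $dR_p$ operations per second, which amounts to $\Theta(R_p)$ iterations of Krasulina's method. An operation is a read of one buffered entry, an arithmetic step, or a draw of one uniform or Gaussian number. We write $\alpha:=R_s/R_p$. This is the model of Raja and Bajwa, with processing counted in operations so that arbitrary algorithms can be compared.

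## 3 Proposed Stochastic Algorithms

Both algorithms use the following sparsifier. Given rates $p\in\mathbb R_{\ge0}^d$ with sum $|p|$, draw $\lceil|p|\rceil$ independent indices, each equal to $j$ with probability $p_j/|p|$. Let $\operatorname{Sp}(x;p)$ be the average of the corresponding vectors $(|p|/p_j)x_je_j$, or $0$ if $p=0$. For fixed $x$ and any $u$ supported on $\{j:p_j>0\}$,
$$\mathbb E\,u^\top \operatorname{Sp}(x;p)=u^\top x,\qquad \operatorname{Var}\big(u^\top \operatorname{Sp}(x;p)\big)\le\sum_{j:\,p_j>0}\frac{u_j^2x_j^2}{p_j}.\tag{2}$$
After $O(d)$ preprocessing of $p$, the alias method (Vose, 1991) draws each index in $O(1)$ time.

### 3.1 Distributed Subsampled Power Method (DS-Power)

Put $\delta:=10^{-3}$, $g:=\Delta/4$, $h:=\sqrt g$ and $L:=\log(ed/\Delta)$. The constants $C_0,\dots,C_3$ are sufficiently large. There are three subroutines.

**Pilot$(\nu)$**, for $\nu\ge1$, reads $\lceil4\rho\nu\log(400d)\rceil$ samples in full. It sets $p_j$ to $\nu^{-2}$ plus the empirical mean of $x_j^2$. Hence $|p|\le\rho+d/\nu^2$.

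**Mult$(v;B,\beta,\sigma)$** estimates $\Sigma v$ by the average, over $B$ fresh samples, of $y\tilde x$, where
$$\tilde x=\operatorname{Sp}(x;p),\qquad y=v^\top\operatorname{Sp}\big(x;(\beta\rho v_j^2)_j\big)+\sigma\omega,\qquad\omega\sim\mathcal N(0,1).$$
All random choices are independent. The samples can be split among the processors and combined by one network-wide sum. For a shift $\theta>0$, Mult drives the iteration
$$w_{-1}=w_0,\qquad v_t=2w_t-w_{t-1},\qquad w_{t+1}=\theta^{-1}\operatorname{Mult}(v_t;B_t,\beta_t,\sigma).\tag{3}$$

**Probe$(\theta)$** runs (3) from $w_0\sim\mathcal N(0,I/d)$ with
$$K=\lceil C_1L/h\rceil,\quad B_t=B=\lceil C_2\rho K^3\rceil,\quad\beta_t=1,\quad\sigma=\delta^{-3/2},\quad\Gamma=2\sigma^2K.$$
It *fires* at the first $\tau\le K$ for which $S_\tau:=\sum_{t\le\tau}\|v_t\|^2>\Gamma$, before applying Mult to $v_\tau$. It then returns $v_t/\|v_t\|$ with probability $\|v_t\|^2/S_\tau$, using reservoir sampling. If it never fires, we set $\tau=K$.

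> **Algorithm 1: DS-Power**
>
> 1. *Initial epoch.* Run Pilot$(\Delta^{-2/3})$. Let $\theta_i=(1+g)^i$, $a=-1$ and $b=\lceil\log_{1+g}\rho\rceil$. While $b>a+1$, call Probe$(\theta_i)$ $\lceil CL\rceil$ times at $i=\lfloor(a+b)/2\rfloor$. Set $a=i$ if most calls fire, and $b=i$ otherwise. Finally put $\theta=\theta_{a-1}$.
> 2. *Intermediate epoch.* Let $w_0$ be the vector returned by one more call of Probe$(\theta)$.
> 3. *Final epoch.* Run Pilot$(\nu)$ with $\nu=(\Delta^2\epsilon)^{-1/3}$. Run (3) from $w_0$ for $K'=\lceil h^{-1}\log(C_3/\epsilon)\rceil$ steps with $\sigma=0$, $\beta_t=\|v_t\|^{-2}$ (Mult returns $0$ if $v_t=0$), and
> $$B_t=\Big\lceil C_0\rho\Big(\nu^2+\frac{K'}g\Big)+\frac{C_3\rho}{h^3\epsilon}(1+h)^{t-K'}\Big\rceil.$$
>
> **Return** the average $\hat v$ of $xx^\top w_{K'}$ over $\lceil C_3\rho/\epsilon\rceil$ fresh samples, read in full.

### 3.2 Multilevel Rayleigh–Ritz Method (ML-Ritz)

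For a large constant $K_0$, this algorithm uses
$$\nu=K_0\max\{(\Delta^2\epsilon)^{-1/3},\epsilon^{-1/2}\},\quad\eta=\frac{\Delta\sqrt\epsilon}{K_0},\quad\ell=\log(10^7d^2\nu),\quad n=\lceil C\rho\nu\ell\rceil.$$
Note that $\nu^{-3/2}\le\eta$. The subroutine Compress$(Q,\eta')$, constructed in Lemma 5, estimates $Q\Sigma Q$ to accuracy $\eta'$ from partially read samples. Every step uses fresh samples.

> **Algorithm 2: ML-Ritz**
>
> 1. Read $n$ samples in full. Let $Q$ project onto their span.
> 2. Set $A_1=\operatorname{Compress}(Q,1/\nu)$. Let $V$ hold orthonormal eigenvectors of $A_1$ for all eigenvalues at least $1/4$, and let $P=VV^\top$.
> 3. Set $A=V^\top\operatorname{Compress}(P,\eta)V$ and $H=VA^{-1/2}$.
> 4. For $i=1,2$, let $\bar\Sigma_i$ average $xx^\top$ over $n$ fully read samples, and set $G_i=Q^\perp\bar\Sigma_iH$.
> 5. Let $P'$ project onto the columns of $H,G_1,G_2$. Set $A_2=\operatorname{Compress}(P',\eta)$ and
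> $$\hat M=A+\operatorname{sym}\big(G_1^\top A_2H+H^\top A_2G_2-G_1^\top G_2\big).$$
> 6. Let $Z$ hold the top $k$ eigenvectors of $\hat M$. Let $\bar\Sigma_3$ average $xx^\top$ over $\lceil CK_0^2\rho\ell/\epsilon\rceil$ fully read samples.
>
> **Return** the column span of $\bar\Sigma_3HZ$.

Either algorithm aborts if a step is undefined. ML-Ritz also aborts if $\operatorname{rank}P>5\rho$.

## 4 Convergence Analysis and Optimality

**Definition 1 (Potential function).** Let $U$ hold the top $k$ eigenvectors of $\Sigma$. For a $k$-dimensional subspace with orthonormal basis $\hat U$, the error is $\Psi:=\|(I-UU^\top)\hat U\|^2$.

For $k=1$ we write $q$ for the top eigenvector. Then $\Psi(v)=1-(q^\top v)^2/\|v\|^2$.

### 4.1 Convergence of DS-Power

**Theorem 1.** For every distribution in $\mathcal P_1(d,\rho,\Delta)$, DS-Power achieves $\Psi\le\epsilon$ with probability at least $9/10$. It uses $O(T^*(\epsilon)+L^6T^*(1))$ samples and
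$$O\Big(W^*(\epsilon)+\frac{d\rho\log d}{(\Delta^2\epsilon)^{1/3}}+L^6W^*(1)\Big)$$
operations. It needs $O(d)$ memory and $O(\Delta^{-1/2}(L^3+\log(1/\epsilon)))$ network-wide sums.

**Discussion.** The cube root comes from a balance. Reading about $\rho\nu$ samples in full bounds the importance $\|\Sigma e_j\|^2$ of each coordinate up to an additive $\nu^{-2}$. Covering this uncertainty costs $d/\nu^2$ reads in each of $T^*$ samples. The two costs agree when $\nu^3=T^*/\rho$.

Momentum matters for the running time as well as for communication. Each iteration needs about $d\rho$ reads to control its noise, so the $1/\Delta$ iterations of the plain power method could exceed $W^*$.

### 4.2 Convergence of ML-Ritz

**Theorem 2.** For every $k$ and every distribution in $\mathcal P_k(d,\rho,\Delta)$, ML-Ritz achieves $\Psi\le\epsilon$ with probability at least $9/10$. It reads $O(\ell^3W^*(\epsilon))$ distinct entries of $O(\ell^2T^*(\epsilon))$ samples, where $\ell=O(\log(d/\Delta\epsilon))$.

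**Remark 1.** The entries read do not depend on $k$. The proof gives the guarantee simultaneously for all $k$ that satisfy [A2].

### 4.3 Optimality

**Theorem 3.** Let $k\le\rho/8$ and $\epsilon\le c$. Suppose a randomized algorithm adaptively reads at most $W$ entries from at most $T$ samples, and achieves $\Psi\le\epsilon$ with probability at least $9/10$ on all of $\mathcal P_k(d,\rho,\Delta)$. Then
$$T\ge cT^*(\epsilon)\qquad\text{and}\qquad W\ge cW^*(\epsilon).$$
The algorithm may revisit samples and use unlimited computation and memory.

**Discussion.** Sample bounds of this order are known. The bound on $W$ is the new part, and it also bounds running time. For $k=1$, the optimal time divided by that of Oja's rule is, up to logarithms,
$$\frac{W^*}{dT^*}=\Delta^2+(\Delta^2\epsilon)^{2/3}+\frac\rho d.$$
For example, take $\rho$ and $\epsilon$ constant and $\Delta=d^{-1/2}$. Oja's rule takes time of order $d^2$, whereas the optimal time is $\tilde\Theta(d^{4/3})$.

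**Corollary 1.** Fix all other parameters and let $\epsilon$ be sufficiently small. The least wall-clock time in which the system can achieve $\Psi\le\epsilon$ with probability $9/10$ on $\mathcal P_1(d,\rho,\Delta)$ is
$$\Theta\Big(\frac{T^*(\epsilon)}{R_s}\Big[1+\frac\alpha N\Big(\frac\rho d+\Delta^2\Big)\Big]\Big).$$
Hence on the order of $\lceil\alpha(\rho/d+\Delta^2)\rceil$ processors are necessary and sufficient to match an infinitely fast system within a constant factor.

*Proof.* In time $t$ the system receives $R_st$ samples and reads at most $NdR_pt$ entries. Theorem 3 gives the lower bound.

For the upper bound, run DS-Power, process each batch in waves of at most $N$ samples, and discard samples that arrive between waves. A step with $B$ samples of cost $s$ each takes time
$$O\Big(\frac B{R_s}+\frac{(B/N+1)s+d}{dR_p}+\frac1{R_c}\Big).$$
The average of $s$ over steps is $O(d)$. Sum over steps and use Theorem 1. All contributions other than $T^*/R_s$ and $(d\rho+\rho^2/\Delta^2)/(\epsilon NdR_p)$ are $o(1/\epsilon)$. ∎

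## 5 Proofs of the Main Results

We analyze the three epochs of DS-Power in turn, and then prove Theorems 2 and 3. All epochs rely on three lemmas, proved in Appendix A.

**Lemma 1.** With probability at least $0.99$, the rates from Pilot$(\nu)$ satisfy $\|\Sigma e_j\|^2\le16\lambda_1p_j$ for all $j$.

We condition on this event for both pilots.

**Lemma 2.** Let $\xi=\operatorname{Mult}(v;B,\beta,\sigma)-\Sigma v$ and $m(v)=\lambda_1\|v\|^2+1/\beta+\sigma^2$. Then
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\frac{2\rho\nu^2m(v)}B,\qquad\mathbb E\|\Sigma\xi\|^2\le\frac{17\lambda_1^2\rho\,m(v)}B.$$
The same holds, with $\beta=\infty$, if $v^\top x$ is computed exactly.

Let $\xi_i$ be the error of Mult in step $i$. Let $\mathsf T_t,\mathsf U_n$ be the Chebyshev polynomials, and put $f_t(z)=z^{t/2}\mathsf T_t(\sqrt z)$ and $\psi_n(z)=z^{n/2}\mathsf U_n(\sqrt z)$. Solving (3) gives
$$w_t=f_t(\Sigma/\theta)w_0+\frac1\theta\sum_{i<t}\psi_{t-1-i}(\Sigma/\theta)\,\xi_i.\tag{4}$$
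The $\xi_i$ are martingale differences, so the terms of (4) are orthogonal in mean square. We have $\psi_0=1$, $\psi_1=2z$, and
$$|f_t(z)|\le1,\qquad|\psi_n(z)|\le(n+1)z\qquad(0\le z\le1,\ n\ge1).\tag{5}$$

Suppose $z_1:=\lambda_1/\theta\ge1+g$. Put $\mu=z_1+\sqrt{z_1^2-z_1}\ge\max\{z_1,1+h\}$ and $\mu'=z_1/\mu\le1$. Then $f_t(z_1)=(\mu^t+\mu'^t)/2$ and $\psi_n(z_1)=\sum_{i=0}^n\mu^{n-i}\mu'^i\le2\mu^n/h$. On $[0,\sqrt{z_1}]$, both $|\mathsf T_t|$ and $|\mathsf U_n|$ are largest at the right endpoint. Therefore
$$f_t(z_1)\ge\frac{\mu^t}2,\qquad|f_t(z)|\le\mu^t,\qquad|\psi_n(z)|\le\frac z{z_1}\cdot\frac{2\mu^n}h\qquad(0\le z\le z_1,\ n\ge1).\tag{6}$$
Because of the factor $z$ in (5) and (6), only the latest error enters through the larger bound of Lemma 2.

**Lemma 3.** Let $\lambda_1\ge(1+g)\theta$. Run (3) for $K$ steps from a unit vector with $(q^\top w_0)^2\ge1/2$. Suppose $\sigma=0$, $1/\beta_t\le\|v_t\|^2$ and $B_t\ge C_0\rho(\nu^2+K/g)$. Then, for all $i<K$,
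$$\mathbb E\|w_K\|^2\le2\mu^{2K},\qquad\mathbb E\frac{\|\Sigma\xi_i\|^2}{\lambda_1^2\theta^2}\le\frac{612\rho\mu^{2i+2}}{B_i},\qquad\mathbb P\big(|q^\top w_K|\ge\mu^K/4\big)\ge1-\delta.$$

### 5.1 Initial Epoch

The sampling in Mult depends on the iterate, so $w_t$ is not linear in $w_0$. The usual argument for a random start is therefore unavailable. The noise injected by Probe replaces it.

**Lemma 4.** Run Probe$(\theta)$ with the rates from Pilot$(\Delta^{-2/3})$.

(i) If $\lambda_1\le2\theta$ and $\Pi$ projects onto the eigenvectors of $\Sigma$ with eigenvalue at most $\theta$, then $\mathbb E\sum_{t\le\tau}\|\Pi v_t\|^2\le\delta\Gamma$.

(ii) If $\lambda_1\ge(1+g)\theta$, then Probe fires with probability at least $1-4\delta$.

*Proof.* See Appendix A.4. ∎

If $\lambda_1\le\theta$, then $\Pi=I$, and (i) shows that Probe fires with probability at most $\delta$. The bisection makes $O(L)$ majority decisions. By Hoeffding's inequality, with probability at least $1-\delta$ they all preserve $\theta_a<\lambda_1<(1+g)\theta_b$.

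At termination, $(1+g)\theta<\lambda_1<(1+g)^3\theta$. Since $(1-\Delta)(1+g)^3\le1$, we obtain
$$(1+g)\theta\le\lambda_1\le2\theta,\qquad\lambda_2\le\theta.\tag{7}$$

### 5.2 Intermediate Epoch

Under (7), the projector in Lemma 4 is $\Pi=I-qq^\top$. The returned vector satisfies
$$\mathbb E\big[\Psi(w_0)\mathbf 1_{\rm fire}\big]=\mathbb E\Big[\mathbf 1_{\rm fire}\frac{\sum_{t\le\tau}\|\Pi v_t\|^2}{S_\tau}\Big]\le\delta.$$
So with probability at least $1-6\delta$, Probe fires and $(q^\top w_0)^2\ge1/2$.

### 5.3 Final Epoch

*Proof of Theorem 1.* Condition on the success of the first two epochs, and write $K$ for $K'$. Equations (4) and (5) and Lemma 3 give
$$\frac{\mathbb E\|\Sigma\Pi w_K\|^2}{\lambda_1^2}\le1+\sum_{n=1}^K\frac{612\rho\,n^2\mu^{2(K-n+1)}}{B_{K-n}}\le1+\frac{C\epsilon h^3\mu^{2K}}{C_3}\sum_{n\ge1}\frac{n^2}{(1+h)^n}\le\frac{C\epsilon\mu^{2K}}{C_3}.$$
The last step uses $\sum_n n^2(1+h)^{-n}\le6/h^3$ and $\mu^{2K}\ge e^{hK}\ge C_3/\epsilon$. The final averaging satisfies
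$$\mathbb E\|\hat v-\Sigma w_K\|^2\le\frac{\rho\lambda_1\mathbb E\|w_K\|^2}{C_3\rho/\epsilon}\le\frac{2\epsilon\lambda_1^2\mu^{2K}}{C_3}.$$
For large $C_3$, Markov's inequality gives $\|\hat v-\lambda_1(q^\top w_K)q\|^2\le\epsilon\lambda_1^2\mu^{2K}/16$ with probability at least $0.99$. Together with $|q^\top w_K|\ge\mu^K/4$, this yields $\Psi(\hat v)\le\epsilon$. The failure probabilities sum to at most $0.03+8\delta<0.1$.

We now count resources. The final iteration uses $O(\rho K'\nu^2+\rho K'^2/g+\rho/(h^4\epsilon))=O(\rho\nu^3)=O(T^*)$ samples. Each costs $O(\rho+d/\nu^2)$, for a total of $O(\rho^2\nu^3+d\rho\nu)$. The pilot costs $O(d\rho\nu\log d)$ and the final averaging costs $O(d\rho/\epsilon)$. The pilot's $O(\rho\nu\log d)$ samples are within the stated bound, because $\nu\log d\le\nu^3+L^{3/2}$.

A call of Probe, with its own $K$ and $B$, uses at most $KB=O(\rho L^4/\Delta^2)$ samples. Its inner products cost $\sum_{t<\tau}B(\rho\|v_t\|^2+1)\le B(\rho\Gamma+K)=O(\rho KB)$. Its vectors $\tilde x$ cost $O(\rho+d\Delta^{4/3})$ each. One call therefore costs $O(L^4W^*(1))$, and there are $O(L^2)$ calls.

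The first pilot and the $O(d)$ overhead per step are dominated by these terms. Each step uses one sum and stores $O(1)$ vectors. ∎

### 5.4 Analysis of ML-Ritz

We use the matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1). Let $X$ be a random matrix with at most $d$ rows and columns. Suppose $\|X\|\le b$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le s$. Then the average $\bar X$ of $n'$ independent copies satisfies
$$\|\bar X-\mathbb EX\|\le C\big(\sqrt{s\ell/n'}+b\ell/n'\big)\tag{8}$$
except with probability $2de^{-\ell}=2\cdot10^{-7}/(d\nu)$.

For $X\succeq0$ and $t>0$, apply (8) after multiplying on both sides by $(\mathbb EX+tI)^{-1/2}$. For $\eta'\le1$, this gives
$$\pm(\bar X-\mathbb EX)\preceq\eta'(\mathbb EX+tI)\qquad\text{when }n'\ge Cb\ell/(t\eta'^2).\tag{9}$$
Write $\|u\|_*^2=u^\top(\Sigma+I)u$. The next two lemmas are proved in Appendix B.

**Lemma 5.** Let $Q$ be a projector of rank $m$ and let $\eta'\le1$. There is a procedure Compress$(Q,\eta')$ that reads $O(\rho\ell^2)$ samples in full, and $O(m+\rho\ell)$ entries from each of $O(\rho\ell^2/\eta'^2)$ further samples. It returns a symmetric $\hat A=Q\hat AQ$ such that, with probability at least $0.99$,
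$$|u^\top(\hat A-\Sigma)v|\le\eta'\|u\|_*\|v\|_*\quad\text{for all }u,v\in\operatorname{range}Q.$$

**Lemma 6.** Let $a,b$ be random vectors of dimension at most $d$ with $\|a\|^2\le6\rho$, $\|b\|^2\le\rho$, $\mathbb Eaa^\top\preceq2I$ and $\mathbb Ebb^\top\preceq I/\nu$. Let $E_1,E_2$ be the errors of two independent $n$-sample averages of $ba^\top$. With probability at least $0.99$, $E_i=O(\nu^{-1/2})$ and $E_1^\top E_2=O(\nu^{-3/2})$.

*Proof of Theorem 2.* We use Lemma 5 three times, Lemma 6 once and (9) twice, so the total failure probability is below $0.1$. The constants in the error bounds below do not depend on $K_0$.

*The estimates.* Inequality (9) with $t=1/\nu$ and $\eta'=1/2$ gives $Q^\perp\Sigma Q^\perp\preceq I/\nu$. Put $F=Q-P$. For $\nu\ge24$, Step 2 gives $P\Sigma P\succeq P/5$ and $F\Sigma F\preceq F/3$. In particular, $\operatorname{rank}P\le5\rho$. Step 3 then gives
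$$Y:=(H^\top\Sigma H)^{1/2}=I+O(\eta),\qquad\|H\|^2\le6.$$
Since $FA_1H=0$, Step 2 also gives $F\Sigma H=O(1/\nu)$.

Let $G=Q^\perp\Sigma H$, so that $G=O(\nu^{-1/2})$. Lemma 6 applies to $a=H^\top x$ and $b=Q^\perp x$, with $E_i=G_i-G$. Step 5 gives $G_i^\top A_2H=G_i^\top G+O(\eta)$. Moreover,
$$G_1^\top G+G^\top G_2-G_1^\top G_2=G^\top G-E_1^\top E_2.$$
Hence $\hat M=A+G^\top G+O(\eta)$.

*A nearly invariant subspace.* The matrix $J=\Sigma^{1/2}HY^{-1}$ has orthonormal columns. Put $\Pi=I-JJ^\top$ and $M=J^\top\Sigma J$, and note that $\Pi\Sigma^{1/2}P=0$. Expand $\Sigma=\Sigma^{1/2}(P+F+Q^\perp)\Sigma^{1/2}$ and use $P=HAH^\top$. This yields
$$\|\Pi\Sigma\Pi\|\le\tfrac13+\tfrac1\nu\le\tfrac12,\qquad\Pi\Sigma J=\Pi\Sigma^{1/2}(F\Sigma H+G)Y^{-1}=O(1/\nu),$$
$$M=YAY+Y^{-1}G^\top GY^{-1}+O(\nu^{-2})=Y\big(\hat M+O(\eta)\big)Y.\tag{10}$$
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)\succeq I$, $U_1=J^\top U$ and $U_2=\Pi U$. Applying $\Pi$ to $\Sigma U=U\Lambda$ gives $\|U_2\|\le\|U_2\Lambda\|\le O(1/\nu)+\|U_2\|/2$. Thus $U_2=O(1/\nu)$, and $U_1$ has rank $k$. Applying $J^\top$ instead gives
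$$MU_1=U_1\Lambda+O(\nu^{-2}).\tag{11}$$

*The eigenvectors of $\hat M$.* Write $\lambda=\lambda_k$, $\Phi=\lambda(M+\lambda I)^{-1}$ and $\hat\Phi=\lambda(\hat M+\lambda I)^{-1}$. By (10),
$$\hat M+\lambda I=Y^{-1}(M+\lambda I)Y^{-1}+O(\eta\lambda).$$
This matrix is positive definite, and $\hat\Phi=\Phi+O(\eta)$. By (11),
$$\hat\Phi U_1=U_1D+O(\eta),\qquad D:=\lambda(\Lambda+\lambda I)^{-1},\quad\|D\|\le\tfrac12.$$
By interlacing, all but the $k$ smallest eigenvalues of $\Phi$ are at least $1/(2-\Delta)\ge1/2+\Delta/4$. By Weyl's inequality, $\hat\Phi\succeq(1/2+\Delta/8)I$ on the orthogonal complement of $Z$. Multiplying the last display by $I-ZZ^\top$ gives $(I-ZZ^\top)U_1=O(\eta/\Delta)$. With $\Theta=Z^\top U_1$, it follows that
$$\Sigma^{1/2}HZ\Theta=U+O(\eta/\Delta+1/\nu)=U+O(\sqrt\epsilon/K_0).$$

*The output.* Apply (9) to $\bar\Sigma_3$ with $t=1$ and $\eta'=\sqrt\epsilon/K_0$. Then
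$$X:=\bar\Sigma_3HZ\Theta=U\Lambda^{1/2}+(\Sigma+I)^{1/2}\Xi,\qquad\Xi=O(\sqrt\epsilon/K_0).$$
Hence $U^\top X=\Lambda^{1/2}(I+O(\|\Xi\|))$ has an inverse of norm at most $2/\sqrt\lambda$. Also $\|(I-UU^\top)X\|\le\sqrt{2\lambda}\,\|\Xi\|$. So $X$ has rank $k$, its span is the returned subspace, and $\Psi\le8\|\Xi\|^2\le\epsilon$ for large $K_0$.

*Resources.* In total, $O(\rho\nu\ell+\rho\ell^2+\rho\ell/\epsilon)$ samples are read in full. Step 2 reads $O(\min\{d,\rho\nu\ell\})$ distinct entries from each of $O(\rho\ell^2\nu^2)$ samples. This is $O(\ell^3\rho^2/(\Delta^2\epsilon))$ or $O(\ell^2d\rho/\epsilon)$ entries, according to which term defines $\nu$. Steps 3 and 5 read $O(\rho\ell)$ entries from each of $O(\ell^2T^*)$ samples. ∎

### 5.5 The Lower Bound

For the next two lemmas, let $16\le\rho\le d$ and $\epsilon\le c$. Consider an algorithm with budgets $T,W$ that succeeds with probability $9/10$ on every member of $\mathcal P_1(d,\rho,\Delta)$ with $\lambda_1\le2$. Both lemmas are proved in Appendix C.

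**Lemma 7.** $T\ge c\rho/(\Delta^2\epsilon)$, $W\ge c\rho^2/(\Delta^2\epsilon)$ and $W\ge cd\rho/\epsilon$.

**Lemma 8.** $W\ge cd\rho/(\Delta^2\epsilon)^{1/3}$.

*Proof of Theorem 3.* Take a member of $\mathcal P_1(d-k+1,\rho/2,\Delta)$ with $\lambda_1\le2$. Append $k-1$ independent coordinates, each uniform on $\{\pm2\}$. The result lies in $\mathcal P_k(d,\rho,\Delta)$, and its top subspace is spanned by $q$ and the new coordinates.

Any $k$-dimensional estimate contains a unit vector orthogonal to the new coordinates. If the estimate has error at most $\epsilon$, then so does this vector as an estimate of $q$. Lemmas 7 and 8 now give the theorem. ∎

## 6 Conclusion

We have determined, up to logarithmic factors, how many entries of a stream PCA must read. For the top eigenvector, the same quantity is the optimal running time, and it determines how many processors a high-rate stream requires. Methods that read whole samples are polynomially suboptimal when the effective rank and the eigengap are both small.

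Three questions remain. The logarithmic factors, especially the $L^6$ in the initial epoch, are unlikely to be sharp. The optimal time and memory for $k>1$ are not settled by Theorem 2. Finally, our constants are conservative, and we have not evaluated the algorithms numerically.

## Appendix A. Proofs of Lemmas for DS-Power

### A.1 Proof of Lemma 1

For a variable $X\in[0,\rho]$, Bernstein's inequality shows that the pilot average satisfies $|\bar X-\mathbb EX|\le\mathbb EX/2+1/(2\nu)$, except with probability $1/(200d)$.

For each $j$ with $\Sigma e_j\ne0$, put $u=\Sigma e_j/\|\Sigma e_j\|$. Apply this bound to $|x_j\,u^\top x|$ and to $(u^\top x)^2$. With probability at least $0.99$, all these bounds hold. Then $\overline{(u^\top x)^2}\le2\lambda_1$, and Cauchy–Schwarz gives
$$\|\Sigma e_j\|=\mathbb E[x_j\,u^\top x]\le2\,\overline{|x_j\,u^\top x|}+\frac1\nu\le2\sqrt{2\lambda_1\overline{x_j^2}}+\frac1\nu.$$
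Squaring gives $\|\Sigma e_j\|^2\le16\lambda_1\overline{x_j^2}+2\nu^{-2}\le16\lambda_1p_j$. ∎

### A.2 Proof of Lemma 2

Given $x$, the variables $y$ and $\tilde x$ are independent, with means $v^\top x$ and $x$. By (2), $\operatorname{Var}(y\mid x)\le1/\beta+\sigma^2$, so $\mathbb Ey^2\le m(v)$. By (2) and Lemma 1,
$$\mathbb E[\|\tilde x\|^2\mid x]\le\rho+\rho\nu^2,\qquad\mathbb E[\|\Sigma\tilde x\|^2\mid x]\le\lambda_1^2\rho+\sum_j\frac{x_j^2\|\Sigma e_j\|^2}{p_j}\le17\lambda_1^2\rho.$$
Multiply these bounds by $\mathbb Ey^2$, and divide by $B$ for the average. ∎

### A.3 Proof of Lemma 3

We prove $\mathbb E\|w_t\|^2\le2\mu^{2t}$ by induction on $t\le K$. For $i<t$, the hypothesis gives $\mathbb E\|v_i\|^2\le18\mu^{2i}$. Also $m(v_i)\le2\lambda_1\|v_i\|^2$ and $\lambda_1/\theta^2\le z_1^2\le\mu^2$. Lemma 2 therefore gives
$$\mathbb E\frac{\|\xi_i\|^2}{\theta^2}\le\frac{72\rho\nu^2\mu^{2i+2}}{B_i},\qquad\mathbb E\frac{\|\Sigma\xi_i\|^2}{\lambda_1^2\theta^2}\le\frac{612\rho\mu^{2i+2}}{B_i}.$$
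In (4), use the first bound for $i=t-1$. Use the second, together with (6), for $i<t-1$. For large $C_0$,
$$\mathbb E\|w_t-f_t(\Sigma/\theta)w_0\|^2\le\frac{2448}{C_0}\mu^{2t}\le\frac\delta{100}\mu^{2t}.$$
This closes the induction. By (6), $|\mathbb E\,q^\top w_K|\ge\mu^K/\sqrt8>0.35\mu^K$. Chebyshev's inequality gives the last claim. ∎

### A.4 Proof of Lemma 4

Here $\nu^2=\Delta^{-4/3}\le K^3$ and $K/g\le K^3$.

(i) Define $w_t'$ by (4) with $\xi_i$ replaced by $\xi_i\mathbf 1_{i<\tau}$. These are still martingale differences, and $w'_t=w_t$ for $t\le\tau$. By (5), Lemma 2 and $\lambda_1\le2\theta$,
$$\sum_{t\le K}\mathbb E\|\Pi w'_t\|^2\le K+1+\mathbb E\sum_{i<\tau}\Big(\frac{\|\xi_i\|^2}{\theta^2}+\frac{K^3\|\Sigma\xi_i\|^2}{\theta^4}\Big)\le2K+\frac{70\rho K^3}{\theta^2B}\,\mathbb E\sum_{i<\tau}m(v_i).$$
The stopping rule gives $\sum_{i<\tau}m(v_i)\le\lambda_1\Gamma+K(1+\sigma^2)\le2\lambda_1\Gamma$. Since $\lambda_1/\theta^2\le4$, the right side is at most $2K+560\Gamma/C_2$. Finally, $\sum_{t\le\tau}\|\Pi v_t\|^2\le10\sum_{t\le K}\|\Pi w_t'\|^2$. The claim follows for large $C_2$.

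(ii) Run all $K$ steps without stopping. Since $w_t=(v_t+w_{t-1})/2$, the vector $w_K$ is a convex combination of $v_0,\dots,v_K$. So Probe fires whenever $(q^\top w_K)^2>\Gamma$.

Index the samples by step $t$ and position $b$. Let $\mathcal D$ be generated by all the $x_{tb}$ and $\tilde x_{tb}$. Write $y_{tb}=v_t^\top x_{tb}+\zeta_{tb}+\sigma\omega_{tb}$. Given $\mathcal D$, the $\zeta_{tb}$ are martingale differences of variance at most $1$, while $w_0$ and the $\omega_{tb}$ are independent Gaussians.

Given $\mathcal D$, iteration (3) is linear in $w_0$ and the inputs $\zeta_{tb}+\sigma\omega_{tb}$. Hence there are $\mathcal D$-measurable vectors $a$ and $\kappa$ with
$$q^\top w_K=\Big(a^\top w_0+\sigma\sum\kappa_{tb}\omega_{tb}\Big)+\sum\kappa_{tb}\zeta_{tb}.$$
Conditionally, the bracket is a centered Gaussian with variance $s^2=\|a\|^2/d+\sigma^2\|\kappa\|^2$. Its modulus is below $2\delta s$ with probability at most $2\delta$. The last sum has second moment at most $\|\kappa\|^2\le\delta^3s^2$, so its modulus exceeds $\delta s$ with probability at most $\delta$. Thus $|q^\top w_K|\ge\delta s$ with probability at least $1-3\delta$.

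The number $a^\top q$ is the value of $q^\top w_K$ in the run that starts at $q$, uses exact inner products and has $\sigma=0$. For $C_2\ge2C_0$, Lemma 3 gives $s\ge\mu^K/(4\sqrt d)$ with probability at least $1-\delta$. On both events,
$$(q^\top w_K)^2\ge\frac{\delta^2e^{hK}}{16d}>2\delta^{-3}K=\Gamma$$
for large $C_1$. ∎

## Appendix B. Proofs of Lemmas for ML-Ritz

### B.1 Proof of Lemma 5

We first construct the rates. Put $Q_0=Q$. Given $Q_i$ of rank $m_i\ge1$, define
$$p_j^{(i)}=\max\{1,\rho/m_i\}\,(Q_i)_{jj},\qquad X_i=\sum_{j:\,p_j^{(i)}>0}\frac{x_j^2}{p_j^{(i)}}\,Q_ie_je_j^\top Q_i.$$
Then $X_i\succeq0$ and $\operatorname{tr}X_i\le\min\{\rho,m_i\}$. By (9), its average over $O(\rho\ell)$ fully read samples satisfies $\mathbb EX_i\preceq2\bar X_i+I$.

Let $Q_{i+1}$ project onto the eigenvectors of $\bar X_i$ with eigenvalue above $2$. Then $m_{i+1}\le m_i/2$, and $u^\top(\mathbb EX_i)u\le5\|u\|^2$ on the range of $Q_i-Q_{i+1}$. The process reaches rank zero after $r\le1+\log_2d$ stages.

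Set $p=\sum_ip^{(i)}$. Then $|p|\le2m+\rho r$ and $p_j\ge Q_{jj}$. Split $u\in\operatorname{range}Q$ into the orthogonal pieces $u^{(i)}=(Q_i-Q_{i+1})u$. By Cauchy–Schwarz,
$$\sum_{j:\,p_j>0}\frac{\Sigma_{jj}u_j^2}{p_j}\le r\sum_iu^{(i)\top}(\mathbb EX_i)u^{(i)}\le5r\|u\|^2.$$

Now let $y,y'$ be independent draws of $Q\operatorname{Sp}(x;p)$ from the same sample, and let $D=(Q\Sigma Q+I)^{-1/2}$. By (2),
$$\mathbb Eyy'^\top=Q\Sigma Q,\qquad\mathbb E[\|y\|^2\mid x]\le2\rho,\qquad D\,\mathbb E[yy^\top]D\preceq5rI.$$
Therefore $\mathbb E[\|y'\|^2(u^\top Dy)^2]\le s:=10\rho r$ for unit $u$, and the same holds with $y,y'$ exchanged.

Put $b=2s/\eta'$ and $X=yy'^\top\mathbf 1\{\|y\|\|y'\|\le b\}$. For unit $u,v$, the truncation bias satisfies
$$|u^\top D(\mathbb EX-Q\Sigma Q)Dv|\le\frac1b\,\mathbb E\big[|u^\top Dy|\,\|y'\|\cdot|v^\top Dy'|\,\|y\|\big]\le\frac sb=\frac{\eta'}2.$$
Inequality (8) applies to $DXD$ with parameters $b$ and $s$. With $O(s\ell/\eta'^2)$ samples, it gives $\|D(\bar X-\mathbb EX)D\|\le\eta'/2$. Return $\operatorname{sym}(\bar X)$. We used (8) only $r+1$ times, so the failure probability is below $0.01$. ∎

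### B.2 Proof of Lemma 6

Apply (8) to $ba^\top$, with both parameters $O(\rho)$. This gives $E_i=O(\nu^{-1/2})$.

Next fix $b_0$ with $\|b_0\|^2\le\rho$. The vector $a(b^\top b_0)$ has norm $O(\rho^{3/2})$ and second moment $O(\rho^2/\nu)$. By (8),
$$\|E_1^\top b_0\|\le C\sqrt\rho/\nu\tag{12}$$
except with probability $2\cdot10^{-7}/(d\nu)$. By Fubini's theorem and Markov's inequality, with probability at least $0.999$ the matrix $E_1$ is such that a fresh $b$ violates (12) with probability at most $1/(\rho\nu)$.

Fix such an $E_1$ that also satisfies $E_1=O(\nu^{-1/2})$, and let $X=E_1^\top ba^\top$. Then $\|X\|=O(\rho\nu^{-1/2})$ and
$$\|\mathbb EXX^\top\|\le\frac{6\rho\|E_1\|^2}\nu=O\Big(\frac\rho{\nu^2}\Big),\qquad\|\mathbb EX^\top X\|\le\frac{C\rho}{\nu^2}+\frac1{\rho\nu}\cdot\frac{C\rho^2}\nu=O\Big(\frac\rho{\nu^2}\Big).$$
The second bound splits according to whether $b$ satisfies (12). The error of the second batch's average of $X$ is $E_1^\top E_2$. By (8), it is $O(\nu^{-3/2})$. ∎

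## Appendix C. Proofs of Lemmas for the Lower Bound

In this appendix, coordinates are numbered from $0$.

### C.1 Proof of Lemma 7

We use Assouad's method (see Tsybakov, 2009). For $\sigma\in\{\pm1\}^m$, let
$$x=\xi\,(1,b\chi_1,\dots,b\chi_m,0,\dots,0),$$
where $\xi,\chi_1,\dots,\chi_m$ are independent signs with $\mathbb E\xi=0$ and $\mathbb E\chi_j=\tau\sigma_j$. We use two choices of parameters:

- (a) $m=\lfloor\rho\rfloor-1$ and $b^2=1-2\Delta$;
- (b) $m=d-1$ and $b^2=\rho/(2d)$.

In both, $\|x\|^2\le\rho$, $mb^2\ge\rho/4$ and $\gamma:=1-b^2\ge2\Delta$. Put $\eta=65\epsilon\le1/4$ and $\tau^2=\gamma^2\eta/(mb^2)\le1/4$.

*The spectrum.* On the span of $e_0$ and $\sigma/\sqrt m$, the covariance is
$$\begin{pmatrix}1&\gamma\sqrt\eta\\\gamma\sqrt\eta&\kappa\end{pmatrix},\qquad\kappa=b^2(1-\tau^2)+\gamma^2\eta\in[1-\gamma,\,1-\gamma/2].$$
Its other eigenvalues are at most $b^2$. Hence $1\le\lambda_1\le2$ and $\lambda_2\le\kappa\le1-\Delta$.

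The top eigenvector is $q_\sigma=(\cos\phi,\ \sin\phi\cdot\sigma/\sqrt m,\ 0)$, where $0<\phi<\pi/4$ and $\tan2\phi\ge2\sqrt\eta$. Thus $\sin^2\phi\ge\eta/4$.

*Reduction to testing.* Let $q_{\hat\sigma}$ be the candidate closest in angle to the output, and let $H$ be the Hamming distance between $\hat\sigma$ and $\sigma$. Then $q_{\hat\sigma}^\top q_\sigma=1-2H\sin^2\phi/m$. The sine of the angle between lines is a metric, so
$$\Psi\ge\tfrac14\big(1-(q_{\hat\sigma}^\top q_\sigma)^2\big)\ge\frac{H\sin^2\phi}{2m}.$$
This exceeds $\epsilon$ whenever $H\ge m/8$.

*Information.* Reveal every $\xi$ for free. Let $n_j$ count the samples whose coordinate $j$ is read. By the chain rule, the Kullback–Leibler divergence between the transcripts under $\sigma$ and under $\sigma$ with sign $j$ flipped is at most $3\tau^2\mathbb E_\sigma n_j$. The average of $n_j$ over $j$ is at most $\min\{T,W/m\}$.

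Suppose this minimum is at most $1/(6\tau^2)$. By the inequalities of Pinsker and Jensen, the total variation distance, averaged over $\sigma$ and $j$, is at most $1/2$. For uniform $\sigma$ we get $\mathbb EH\ge m/4$, and so $\mathbb P(H\ge m/8)\ge1/7$. This contradicts the success probability. Therefore
$$\min\{T,W/m\}>\frac{mb^2}{6\gamma^2\eta}.$$
Choice (a) gives the first two claims, and choice (b) gives the third. ∎

### C.2 Proof of Lemma 8

Put $m=\lfloor(\rho-1)/2\rfloor\ge7$, $D=d-1-m\ge(d-1)/2$ and $\nu=\lfloor(\Delta^2\epsilon)^{-1/3}/250\rfloor$. For $\epsilon\le c$ we have $\nu\ge128$ and $2\nu^{-3/2}\le\Delta$.

If $m\nu>D/4$, then $d\rho\nu=O(\rho^2\nu^2)$ and Lemma 7 suffices. So assume $m\nu\le D/4$. We show that $W\le m\nu D/600$ is impossible.

*The distribution.* Give each pair $(i,l)\in[m]\times[\nu]$ an independent uniform sign $\sigma_{il}$. Also give it a hidden coordinate $J(i,l)$, where $J$ is an independent uniform injection into the last $D$ coordinates. To draw a sample, choose a uniform pair and uniform signs $\xi,s$, and set
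$$x=\xi\big(e_0+s\,b\,e_i+\mathbf 1\{s=\sigma_{il}\}\sqrt m\,e_{J(i,l)}\big),\qquad b^2=(1-4\Delta)m.$$
Then $\|x\|^2\le1+2m\le\rho$. Put $S=\sum_{i,l}\sigma_{il}e_i$ and $h=1/(4\nu)$. On coordinates $0,\dots,m$ and the hidden coordinates, direct calculation gives
$$\Sigma=\begin{pmatrix}\Lambda&X\\X^\top&2hI\end{pmatrix},\qquad XX^\top=h(\Lambda+E),$$
where
$$\Lambda=\operatorname{diag}\big(1,(1-4\Delta)I_m\big),\qquad E=\frac b{m\nu}(e_0S^\top+Se_0^\top),\qquad\|E\|\le1.$$

*The spectrum.* On $[2h,\infty)$ define $\varphi(t)=t(t-2h)/(t-h)$. It satisfies $t-2h\le\varphi(t)\le t$ and $1\le\varphi'\le2$.

Deleting coordinates $1,\dots,m$ leaves a matrix whose top eigenvalue $t_1$ solves $\varphi(t_1)=1$. Deleting coordinate $0$ instead leaves one whose top eigenvalue $t_2$ solves $\varphi(t_2)=1-4\Delta$. By interlacing,
$$\lambda_1\ge t_1\ge1,\qquad\lambda_2\le t_2\le t_1-2\Delta\le(1-\Delta)\lambda_1.$$

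Write the top eigenvector as $(q_0,q',q'')$ and let $y=(q_0,q')$. Eliminating $q''=X^\top y/(\lambda_1-2h)$ gives
$$(\Lambda+\kappa E)y=\varphi(\lambda_1)y,\qquad\kappa=\frac h{\lambda_1-h}\le2h.\tag{13}$$
Hence $\lambda_1\le1+4h\le2$ and $\kappa\ge h/2$. Every instance is therefore admissible.

With probability at least $0.9$ we have $\|S\|^2\le10m\nu$. On that event $\kappa\|E\|\le2\nu^{-3/2}\le\Delta$, so $\varphi(\lambda_1)\in[1,1+\Delta]$. Equation (13) then gives
$$q'=aS,\qquad a=\frac{\kappa b\,q_0}{m\nu\,(\varphi(\lambda_1)-1+4\Delta)}.$$
Moreover, $\|q'\|\le|q_0|/4$ and $\|q''\|^2\le2h\|y\|^2/(1-2h)^2\le\|y\|^2/2$. Thus $q_0^2\ge1/2$, and
$$|a|\ge\frac1{80\sqrt m\,\nu^2\Delta}.\tag{14}$$

*Most signs stay hidden.* Reveal the pair and the signs $\xi,s$ of every sample for free. Each read of one of the last $D$ coordinates can then be answered by one query of the form "is $J(i,l)=j$?". A positive answer also reveals $\sigma_{il}$, and we call the pair *found*.

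Consider a query about an unfound pair that has received fewer than $D/4$ queries. Condition on the history and on all other values of $J$. Then $J(i,l)$ is uniform over at least $D/2$ positions, so the query succeeds with probability at most $2/D$. At most $4W/D$ pairs receive $D/4$ or more queries. The expected number found is thus at most $6W/D\le m\nu/100$.

With probability at least $0.9$, at most $m\nu/10$ pairs are found. In that case at least $4m/5$ indices $i$ have $\nu/2$ or more unfound pairs. Given $J$ and everything the algorithm has seen, the unfound signs are independent and uniform, because changing them leaves the transcript unchanged.

*The error.* Condition on such a transcript, and let $v'$ be the output restricted to coordinates $1,\dots,m$. Arrange the indices just described into at least $m/4$ disjoint couples. For each couple, choose a unit vector $u$ supported on it and orthogonal to $v'$.

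One coordinate $i$ of $u$ has modulus at least $1/\sqrt2$. Given the other coordinate of $S$ in the couple, the event $|u^\top S|\le\sqrt\nu/16$ confines $S_i$ to at most $\sqrt{2\nu}/16+1$ of its possible values. Each value has probability at most $\sqrt{2/\nu}$. So the event has probability at most $1/4$.

By Markov's inequality, with conditional probability at least $1/2$ this event fails for at least half of the couples. The vectors $u$ are orthonormal, so in that case
$$\operatorname{dist}^2(S,\operatorname{span}v')\ge\frac m8\cdot\frac\nu{256}.$$
Combining this with (14), with probability at least $0.9\cdot0.5-0.1=0.35$,
$$\Psi\ge\operatorname{dist}^2(q',\operatorname{span}v')\ge\frac1{6400\cdot2048\,\nu^3\Delta^2}>\epsilon.$$
Some admissible instance therefore has failure probability above $1/10$, which is a contradiction. ∎
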